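\documentclass{article}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ep}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\codim}{\operatorname{codim}}
\newcommand{\proof}{\noindent{\it Proof}}
\newcommand{\finis}{\hfill$\blacksquare$\par\medskip}
\newcommand{\step}[1]{\par\medskip\noindent{\it #1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}
\title{\bf Intermediate spaces, unconditional bases and linear chaining}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Wiener measure has an intermediate Banach space with an unconditional basis. We show that it is the convolution of two Gaussian probabilities which have no such space inside their supports. We then characterize the centered Gaussian probabilities on a separable Banach space all of whose factors (the Gaussian probabilities given by the closed subspaces of the RKHS) have an intermediate space with an unconditional basis that is orthonormal in the RKHS. The criterion is a chaining condition in which nets are replaced by linear subspaces. In spaces of finite cotype the criterion is the same for arbitrary unconditional bases and for Banach lattices.
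\end{abstract}

\noindent{\it AMS subject classification:} 60G15, 60B11, 46B09, 46B15
\smallskip

\noindent{\it Key words and phrases:} Gaussian probabilities, unconditional bases, Gordon--Lewis property, chaining.

\section{Introduction}
Consider the Wiener measure on the space $\mathcal C_0([0,1],\R)$, with its Reproducing Kernel Hilbert Space (RKHS) $H^1_0$. For $0<\alpha<\frac12$ the space of small $\alpha$-H\"older paths has probability $1$ and lies between these two spaces, with compact embeddings. Moreover, by Ciesielski's theorem \cite{Cies}, the Schauder functions, which are an orthonormal basis of $H^1_0$, are an {\it unconditional basis} of this H\"older space.

Baldi \cite{Baldi} showed that the first of these facts extends to every centered Gaussian probability $\mu$ on a real separable Banach space $E$. Let $\cH$ be the RKHS of $\mu$. We call {\it intermediate space} for $\mu$ a separable Banach space $F$ such that $\mu(F)=1$ and
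$$
\cH\hookrightarrow F\hookrightarrow\supp(\mu)
$$
with compact embeddings. Here $\supp(\mu)$ is the closure of $\cH$ in $E$. The inclusion $F\subset\supp(\mu)$ is part of the definition throughout this paper. It holds for the spaces of \cite{Baldi}, whose construction starts by replacing $E$ with $\supp(\mu)$.

Those spaces are $\ell_1$-sums or $c_0$-sums of finite dimensional blocks, each spanned by consecutive vectors of an orthonormal basis of $\cH$. We ask whether the blocks can be reduced to single vectors, as for the Wiener measure, or at least whether some intermediate space has an unconditional basis.

The answer is negative, even for a much weaker requirement, the Gordon--Lewis (GL) property. Its definition is recalled in \S\ref{sec-wiener}. Spaces with an unconditional basis, Banach lattices and their complemented subspaces all have it (\cite{GL}, \cite[Chapter 17]{DJT}).

If $\cK$ is a closed subspace of $\cH$, let $\mu_\cK$ be the centered Gaussian probability with RKHS $\cK$. It is the law of $\sum_n g_ne_n$, where $(e_n)_n$ is an orthonormal basis of $\cK$ and, here and below, the $g_n$ are independent $N(0,1)$ r.v.'s. Since $\mu=\mu_\cK*\mu_{\cK^\perp}$, we call $\mu_\cK$ a {\it factor} of $\mu$.

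\begin{theorem}\label{th-wiener}
The Wiener measure is the convolution of two factors $\mu_\cK$ and $\mu_{\cK^\perp}$, neither of which has an intermediate space with the GL property.
\end{theorem}

Our main result identifies the obstruction. Denote by $\|\cdot\|$ the norm of $E$ and by $|\cdot|$, $\langle\cdot,\cdot\rangle$ the norm and scalar product of $\cH$. For $\xi\in E'$ define $t_\xi\in\cH$ by $\langle t_\xi,h\rangle=\xi(h)$, $h\in\cH$. The set
$$
T=\{t_\xi:\ \|\xi\|\le1\}
$$
is compact in $\cH$. Let $d(t,V)$ be the distance in $\cH$ from $t$ to a subspace $V$, and let
$$
w_n=\inf_{\dim V\le n}\ \sup_{t\in T}d(t,V)
$$
be the Kolmogorov widths of $T$.

\begin{theorem}\label{main}
Let $\mu$ be a centered Gaussian probability on a separable Banach space $E$. The following are equivalent.
\begin{itemize}
\item[a)] Every factor $\mu_\cK$ has an intermediate space with an unconditional basis which is an orthonormal basis of $\cK$.
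\item[b)] Every factor is the law of a series $\sum_n g_nx_n$, $x_n\in E$, that a.s. converges unconditionally in $E$.
\item[c)] There are subspaces $V_k\subset\cH$, with $\dim V_k\le2^k$, such that
\begin{equation}\label{eq-chain}
\sum_{k=0}^\infty2^{k/2}\,d(t,V_k)\quad\mbox{converges uniformly for $t\in T$.}
\end{equation}
\end{itemize}
These conditions imply
\begin{itemize}
\item[d)] Every factor has an intermediate space with the GL property.
\end{itemize}
If $E$ has finite cotype, the four conditions are equivalent. For arbitrary $E$, condition d) implies $w_n=o(n^{-1/2})$.
\end{theorem}

Talagrand's majorizing measure theorem \cite{Tal} bounds the series in \eqref{eq-chain}, for every $\mu$, when the $V_k$ are suitable {\it sets} of at most $2^{2^k}$ points. Thus a) holds exactly when the chaining can be done with linear projections. The condition is easy to test. For instance, let $\mu$ be the law of $(\sigma_ng_n)_n$ in $\ell_p$, with $2<p<\infty$ and $\sigma_n$ decreasing. All its factors have an intermediate space with an unconditional basis if and only if $\sum_nn^{p/2-1}\sigma_n^p<\infty$ (Remark \ref{rem-lp}).

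Let us recall the earlier results. An intermediate space can always be chosen reflexive \cite[Theorem 3.6.5]{Bog}; see \cite{ZS} for Fr\'echet spaces. Every Gaussian probability on $E$ is carried by an embedded Hilbert space if and only if $E$ has cotype $2$ \cite{CT}. No such Hilbert space exists for the Wiener measure \cite{SU}; see \cite{St} for other processes. As for series, $\cH$ always has an orthonormal basis with $\sum_n\|e_n\|^2<\infty$ \cite{KS}, and the a.s. unconditional convergence of a given Gaussian series is studied in \cite{Kv}.

The closest work to our negative results is that of Figiel and Johnson \cite{FJ}, who found subspaces with large GL constants by comparing $L^1$ and $L^2$ norms (see also \cite[Chapter 10]{Pis}). The failure of GL for $E$ does not by itself pass to intermediate spaces. The trace class fails GL, but it has cotype $2$, so that all its Gaussian probabilities satisfy a).

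Theorem \ref{th-wiener} is proved in \S\ref{sec-wiener} and Theorem \ref{main} in \S\ref{sec-main}. In \S\ref{sec-comm} we give examples and the sharp finite dimensional estimate, and we state what is left open.

The argument of \S\ref{sec-wiener} adapts the method of \cite{GL} and \cite{FJ}, and works at one scale at a time. The main new point is Lemma \ref{lem-key}, which adds up the contributions of arbitrarily many scales with only a constant loss. It builds on Milman's proof of Dvoretzky's theorem and on Gordon's comparison inequality \cite{Gor}.

\section{Motivation: two halves of the Wiener measure}\label{sec-wiener}
The $p$-summing norm $\pi_p(v)$ of an operator $v$ from a Banach space into a Hilbert space is the least $C$ such that
$$
\sum_i|vx_i|^p\le C^p\sup_{\|\xi\|\le1}\sum_i|\xi(x_i)|^p
$$
for all finite families $(x_i)_i$. In particular $\pi_p(v)\le C$ if $|vx|^p\le C^p\int|\xi(x)|^p\,d\nu(\xi)$ for some probability $\nu$ on the dual unit ball. A space $F$ has the {\it GL property} if there is a constant $C_F$ such that every $1$-summing $v:F\to\ell_2$ can be written $v=v''v'$, with $v':F\to L^1$, $v'':L^1\to\ell_2$ and $\|v'\|\,\|v''\|\le C_F\,\pi_1(v)$.

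We shall use the following standard facts \cite[Chapter 3]{Bog}. If a separable Banach space $F$ is continuously embedded in $E$ and $\mu(F)=1$, then $\mu$ is a Gaussian probability on $F$ with the same RKHS. Hence $\cH\hookrightarrow F$ is compact, and $\sum_ng_ne_n$ converges in $F$, a.s. and in $L^1$, for every orthonormal system $(e_n)_n$ of $\cH$.

\begin{lem}\label{lem-GL}
Assume that $\mu_\cK$ has an intermediate space $F$ with the GL property. Let $\cK_j$ be mutually orthogonal finite dimensional subspaces of $\cK$, and let $v_j:\supp(\mu_\cK)\to\cK_j$ satisfy $\sup_j\pi_1(v_j)<\infty$. Then $\tr(v_j|_{\cK_j})\to0$.
\end{lem}

\proof. Let $(e_i)_i$ be an orthonormal basis of $\cK_j$ and $X_j=\sum_ig_ie_i$. Factor $v_j|_F=v''v'$ as above. The functions $f_i=(v'')^*e_i$ satisfy $\sum_if_i^2\le\|v''\|^2$ a.e. Therefore
\begin{equation}\label{eq-GL}
\begin{split}
|\tr(v_j|_{\cK_j})|&=\Bigl|\int\sum_if_i\,v'e_i\Bigr|\le\|v''\|\int\Bigl(\sum_i|v'e_i|^2\Bigr)^{1/2}\\
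&=\sqrt{\pi/2}\,\|v''\|\,\E\|v'X_j\|_{L^1}\le\sqrt{\pi/2}\,C_F\,\pi_1(v_j|_F)\,\E\|X_j\|_F\ .
\end{split}
\end{equation}
The numbers $\pi_1(v_j|_F)$ are bounded, and $\E\|X_j\|_F\to0$ because $\sum_jX_j$, with independent terms, converges in $L^1(F)$.
\finis

\proof\ of Theorem \ref{th-wiener}. For $k\ge1$ let $\chi_{k,i}$, $1\le i\le2^k$, be the Haar functions of level $k$, and let $\phi_{k,i}$ be their primitives, which span a subspace $\cH_k$ of $H^1_0$. The functionals $\xi_{k,i}(x)=\int_0^1\chi_{k,i}\,dx$ have norm at most $4\cdot2^{k/2}$ on $E$. The operator $Q_kx=\sum_i\xi_{k,i}(x)\phi_{k,i}$ extends to $E$ the orthogonal projector onto $\cH_k$.

By Kashin's theorem (\cite{Ka}, \cite[Chapter 6]{Pis}), $\cH_k$ is the orthogonal sum of two subspaces $\cK_k$ and $\cK'_k$ of dimension $2^{k-1}$, on each of which
$$
|h|\le C\,2^{-k/2}\sum_i|\xi_{k,i}(h)|\ ,
$$
with $C$ an absolute constant. Let $\cK=\bigoplus_k\cK_k$. By continuity, $v_k=2^{-k}Q_k$ maps $\supp(\mu_\cK)$ into $\cK_k$. On this support we thus have
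$$
|v_kx|\le C\,2^{-k}\sum_i|2^{-k/2}\xi_{k,i}(x)|\ ,
$$
so that $\pi_1(v_k)\le4C$. As $\tr(v_k|_{\cK_k})=\frac12$, Lemma \ref{lem-GL} gives the result for $\cK$. The same argument applies to $\cK^\perp$, which $Q_k$ maps onto $\cK'_k$.
\finis

The Wiener measure is a borderline case. Let $(X_s)_{0\le s\le1}$ be a continuous centered Gaussian process with $\E|X_s-X_{s'}|^2\le C|s-s'|^{2\beta}$ and $\beta>\frac12$. The span of the evaluations at $n$ equally spaced points gives $w_n=O(n^{-\beta})$. Hence c) of Theorem \ref{main} holds, and every factor has an intermediate space with an unconditional basis.

\section{Proof of the main result}\label{sec-main}
In this section $\nu$ always denotes a {\it finitely supported} probability on $T$. For $h\in\cH$ and $n\ge0$ let
$$
\|h\|_{p,\nu}=\Bigl(\int|\langle t,h\rangle|^p\,d\nu(t)\Bigr)^{1/p},\qquad
a_n(\nu)=\inf_{\dim V\le n}\ \sup_{h\perp V,\ |h|\le1}\|h\|_{1,\nu}\ .
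$$
One may replace $V$ by its projection onto the span of the support of $\nu$, so the infimum is attained inside this span. The sequence $a_n(\nu)$ is nonincreasing and eventually zero. Moreover $a_n(\nu)\le w_n$, and $w_n\to0$ as $T$ is compact. For an integer $r$ let
$$
m_r(\nu)=\#\{n\ge0:\ 2^{-r-1}<a_n(\nu)\le2^{-r}\}\ .
$$
The proof uses Lemmas \ref{lem-minimax} and \ref{lem-key}, which are given after it.
\medskip

\proof\ of Theorem \ref{main}. Clearly a) implies d). It also implies b): the series $\sum_ng_ne_n$ converges a.s. in $F$, and every convergent expansion along an unconditional basis converges unconditionally.

\step{First step: c) implies a).} Condition c) passes to every factor, by projecting $T$ and the $V_k$ onto $\cK$. So we may take $\cK=\cH$.

The vectors $t_\xi$, $\xi\in E'$, form a dense subspace of $\cH$. We may move $V_k$ into this subspace, changing $d(t,V_k)$ by at most $2^{-k}$ on $T$. Then we replace $V_k$ by $V_0+\dots+V_k$. Now the $V_k$ increase, $\dim V_k\le2^{k+1}$, and their union is dense by \eqref{eq-chain}.

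Let $Q_k$ be the projector onto $V_k\ominus V_{k-1}$, where $V_{-1}=\{0\}$. As $|Q_kt|\le d(t,V_{k-1})$, the series $\sum_k2^{k/2}|Q_kt|$ converges uniformly on $T$. Hence there are numbers $1\le\omega_k\uparrow\infty$ such that
\begin{equation}\label{eq-omega}
\sum_k\omega_k2^{k/2}|Q_kt|\quad\mbox{converges uniformly on $T$.}
\end{equation}
Let $F$ be the completion of $\bigcup_kV_k$ for the norm
$$
\|h\|_F=\sup_{t\in T}\sum_k\omega_k|Q_kt|\,|Q_kh|\ \ge\ \sup_{t\in T}\langle t,h\rangle=\|h\|\ .
$$
Form an orthonormal basis $(e_n)_n$ of $\cH$ from orthonormal bases of the ranges of the $Q_k$. The norm of $F$ is invariant under changes of sign of the coordinates, so $(e_n)_n$ is an unconditional basis of $F$.

The inclusion extends to an operator $J:F\to\supp(\mu)$. It is compact, since $\|Jx-\sum_{k\le K}Q_kx\|\le\|x\|_F/\omega_{K+1}$. It is injective, since $e_n=t_{\xi_n}$ for some $\xi_n\in E'$, so that the $n$-th coordinate of $x\in F$ equals $\xi_n(Jx)$.

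Finally let $W_k$ be the sum of the terms $g_ne_n$ that belong to the range of $Q_k$. By the Chebyshev inequality and the Borel--Cantelli lemma, $\sup_k2^{-k}|W_k|^2<\infty$ a.s. By \eqref{eq-omega}, $\sum_kW_k$ converges a.s. in $F$. Its sum has law $\mu$, so $\mu(F)=1$ and $F$ is an intermediate space.

\step{Second step: from $T$ to probabilities on $T$.} We prove two statements.
\begin{itemize}
\item[(A)] If c) fails, there is $\ep>0$ such that for every $r_0$ some $\nu$ satisfies $\sum_{r\ge r_0}2^{-r}m_r(\nu)\ge\ep$.
\item[(B)] If $\sqrt n\,w_n\not\to0$, there is $\ep>0$ such that for every $r_0$ some $\nu$ and some $r\ge r_0$ satisfy $2^{-r}m_r(\nu)\ge\ep$.
\end{itemize}

The quantity $\Sigma(K,K')$ of Lemma \ref{lem-minimax} satisfies, for every $K'\ge K\ge1$,
$$
\Sigma(K,K')\le4\sup_\nu\sum_{l\ge K}2^la_{2^l}(\nu)\le8\sup_\nu\sum_{n>2^{K-1}}a_n(\nu)\ .
$$
Suppose that the right-hand side tends to $0$ as $K\to\infty$. Choose $K_1<K_2<\dots$ so that the bound of Lemma \ref{lem-minimax} for the range $K_j\le k<K_{j+1}$ is at most $2^{-j}$. Putting these ranges together and shifting the index by $2$, we obtain c).

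So, if c) fails, there is $\ep>0$ such that for every $n_0$ some $\nu$ satisfies $\sum_{n\ge n_0}a_n(\nu)\ge\ep$. Taking $n_0$ with $w_{n_0}\le2^{-r_0}$ gives (A).

Similarly $\Sigma(K,K)\le4\sup_\nu\sup_{l\ge K}2^la_{2^l}(\nu)$. So, if $\sqrt n\,w_n\not\to0$, there is $\ep>0$ such that $na_n(\nu)\ge4\ep$ for arbitrarily large $n$ and suitable $\nu$. Given $r_0$, let $n_0=\#\{i:\ w_i>2^{-r_0}\}$ and take such a pair $n,\nu$ with $n>2n_0$. If we had $m_r(\nu)<\ep2^r$ for all $r\ge r_0$, then
$$
n\le n_0+\sum_{r\ge r_0,\ 2^r\le1/a_n(\nu)}m_r(\nu)\le n_0+\frac{2\ep}{a_n(\nu)}\le n_0+\frac n2\ ,
$$
which is false. This proves (B).

\step{Third step: construction of a factor.} Assume the conclusion of (A) or of (B), and fix one of the two inequalities of Lemma \ref{lem-key}. We apply that lemma repeatedly. At stage $j$ it provides a probability $\nu_j$, a finite dimensional subspace $\cK_j$ and a positive operator $A_j$ on $\cK_j$ with
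\begin{equation}\label{eq-trace}
\tr A_j\ge c\,\ep\ .
\end{equation}
At this stage we take $N=\cK_1+\dots+\cK_{j-1}$, and $M$ is the space of the vectors orthogonal to $N$ and to the supports of $\nu_1,\dots,\nu_{j-1}$.

Let $\cK=\bigoplus_j\cK_j$ and let $P_j$ be the projector onto $\cK_j$. The seminorms $\|\cdot\|_{p,\nu_j}$ vanish on $\cK_i$ for $i>j$. Hence for all $h\in\cK$ and all $j$ we have
\begin{equation}\label{eq-K1}
\langle A_jP_jh,P_jh\rangle\le|P_jh|\,\|h\|_{1,\nu_j}
\end{equation}
if \eqref{eq-one} was used, and
\begin{equation}\label{eq-K2}
|A_jP_jh|\le q\,\|h\|_{q',\nu_j},\qquad q=2,3,\dots
\end{equation}
if \eqref{eq-two} was used. Here $q'$ is the exponent conjugate to $q$.

\step{Fourth step: b) implies c).} Suppose that b) holds and c) fails. Construct $\cK$ from (A), with \eqref{eq-K1}, and let $\sum_ng_nx_n$ be the series given by b) for $\mu_\cK$.

For $\xi\in E'$ the sum $\sum_n\xi(x_n)^2$ is the squared norm of the projection of $t_\xi$ onto $\cK$. These projections are dense in $\cK$. It follows that $x_n\in\cK$, $|x_n|\le1$, and $\sum_n\langle h,x_n\rangle^2=|h|^2$ for $h\in\cK$ (compare \cite{LP}).

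By unconditional convergence, $\sup_{t\in T}\sum_{n\ge n_0}|g_n|\,|\langle t,x_n\rangle|\to0$ a.s. as $n_0\to\infty$. By the Paley--Zygmund inequality, a finite sum $\sum_nb_n|g_n|$ with $b_n\ge0$ is at least half its mean with probability at least $1/(2\pi)$. Hence $\sum_n|\langle t,x_n\rangle|$ converges uniformly on $T$.

Now \eqref{eq-K1} gives
$$
\tr A_j=\sum_n\langle A_jP_jx_n,P_jx_n\rangle\le\sup_{t\in T}\sum_n|P_jx_n|\,|\langle t,x_n\rangle|\ .
$$
We have $|P_jx_n|\le1$, and $|P_jx_n|\to0$ as $j\to\infty$ for each $n$. So the right-hand side tends to $0$, contradicting \eqref{eq-trace}.

\step{Last step: consequences of d).} Suppose that $\sqrt n\,w_n\not\to0$, and construct $\cK$ from (B), with \eqref{eq-K1}. Only one value of $r$ is used at each stage, so $A_j$ is a multiple of the identity, and \eqref{eq-K1} reads $|A_jP_jh|\le\|h\|_{1,\nu_j}$. Thus $A_jP_j$ extends to an operator $v_j$ on $\supp(\mu_\cK)$ with $\pi_1(v_j)\le1$. By \eqref{eq-trace} and Lemma \ref{lem-GL}, d) fails.

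Suppose finally that $E$ has cotype $q_0\in[2,\infty)$ and that c) fails. Construct $\cK$ from (A), with \eqref{eq-K2}, and fix an integer $q>q_0$. Now $A_jP_j$ extends to an operator $v_j$ on $\supp(\mu_\cK)$ with $\pi_{q'}(v_j)\le q$. By a theorem of Maurey \cite[Corollary 11.16]{DJT}, on a space of cotype $q_0<q$ one has $\pi_1(v)\le C\pi_{q'}(v)$, with $C$ independent of $v$. Again \eqref{eq-trace} and Lemma \ref{lem-GL} show that d) fails.
\finis

\begin{lem}\label{lem-minimax}
For $0\le K\le K'$ let
$$
\Sigma(K,K')=\sup_\nu\sum_{k=K}^{K'}\sum_{l\ge k}2^{(k+l)/2}a_{2^l}(\nu)\ .
$$
There are subspaces $V_k$, with $\dim V_k\le2^{k+2}$, such that
$$
\sup_{t\in T}\sum_{k=K}^{K'}2^{k/2}d(t,V_k)\le4\Sigma(K,K')+2^{-K}\ .
$$
\end{lem}

\proof. By compactness it suffices to obtain the bound $4\Sigma(K,K')$ on an arbitrary finite set $T_0\subset T$. We work in the span of $T_0$.

Let $\nu$ be a probability on $T_0$, let the subspace $U_l$ attain $a_{2^l}(\nu)$, and put $U'_k=U_0+\dots+U_k$. Then $\dim U'_k\le2^{k+1}$. The space $G=U'_{l+1}\ominus U'_l$ is orthogonal to $U_l$ and has dimension at most $2^{l+1}$. If $P_G$ is its projector and $\gamma$ is a standard Gaussian vector of $G$, then
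$$
\int|P_Gt|\,d\nu(t)=\sqrt{\pi/2}\;\E\|\gamma\|_{1,\nu}\le2\cdot2^{l/2}a_{2^l}(\nu)\ .
$$
For large $l$ the support of $\nu$ lies in $U_l$. Summing over $l\ge k$ we get
\begin{equation}\label{eq-nu}
\int\sum_{k=K}^{K'}2^{k/2}d(t,U'_k)\,d\nu(t)\le2\Sigma(K,K')\ .
\end{equation}

Consider the compact convex set of the families $(B_k)_{K\le k\le K'}$ of symmetric operators with $0\le B_k\le I$ and $\tr B_k\le2^{k+1}$. It contains the projectors onto the $U'_k$. The function $\int\sum_k2^{k/2}|t-B_kt|\,d\nu(t)$ is continuous, convex in $(B_k)_k$ and affine in $\nu$. By \eqref{eq-nu} and the minimax theorem, some family satisfies
$$
\sum_k2^{k/2}|t-B_kt|\le2\Sigma(K,K')\qquad\mbox{for all $t\in T_0$.}
$$
Let $V_k$ be spanned by the eigenvectors of $B_k$ with eigenvalue larger than $\frac12$. Then $\dim V_k\le2^{k+2}$ and $d(t,V_k)\le2|t-B_kt|$.
\finis

\begin{lem}\label{lem-key}
There is an absolute constant $c>0$ with the following property. Let $N\subset\cH$ be a finite dimensional subspace, $M\subset\cH$ a closed subspace of finite codimension, and $\ep>0$. Let $r_0$ be large enough in terms of $\dim N$, $\codim M$ and $\ep$. Assume that
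$$
\sum_{r\in R}2^{-r}m_r(\nu)\ge\ep
$$
for a set $R$ of integers $r\ge r_0$. Then, for each of the two inequalities
\begin{align}
\langle Ax,x\rangle&\le|x|\,\|x+y\|_{1,\nu}\ ,\label{eq-one}\\
|Ax|&\le q\,\|x+y\|_{q',\nu}\ ,\qquad q=2,3,\dots,\label{eq-two}
\end{align}
there are a finite dimensional subspace $\cK'\subset M$ and a positive operator $A$ on $\cK'$, with $\tr A\ge c\,\ep$, such that the inequality holds for all $x\in\cK'$, $y\in N$. If $R$ has one element, $A$ is a multiple of the identity.
\end{lem}

\proof. We drop $\nu$ from the notation. We use two absolute constants: a small $\delta>0$, chosen first, and a large $D=2^L$, with $L$ an integer.

\step{a) Choice of the scales.} Let $m_*=D(1+\dim N+\codim M)$ and assume that $2^{1-r_0}m_*\le\ep/2$. Discarding the $r\in R$ with $m_r<m_*$ decreases the sum by at most $\ep/2$. Keep the residue class modulo $L$ that contributes most to the remaining sum.

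Let $r_1$ be the first element kept, and let $r_{k+1}$ be the first later one with $m_r\ge Dm_{r_k}$. This process stops, as only finitely many $m_r$ are nonzero. The elements skipped after $r_k$ contribute at most $D2^{-r_k}m_{r_k}$. Put
$$
\alpha_k=2^{-r_k},\qquad n_k=\lceil m_{r_k}/2\rceil,\qquad\ell_k=\lceil\delta n_k\rceil\ .
$$
Then $\alpha_{k+1}\le\alpha_k/D$, $n_k\ge D^k/2$, $\ell_k\le2\delta n_k$, and
\begin{gather}
\sum_k\alpha_k\ell_k\ge\frac{\delta\,\ep}{4L(1+D)}\ ,\label{eq-mass}\\
\dim N+\codim M+2\sum_{j<k}n_j\le\frac{10\,n_k}D\ .\label{eq-room}
\end{gather}

\step{b) Choice of the blocks.} For a function $f$ on the support of $\nu$ let $\widehat f=\int f(t)\,t\,d\nu(t)\in\cH$. Thus $\langle\widehat f,h\rangle\le\|f\|_{L^q}\|h\|_{q'}$.

We construct inductively subspaces $G_k\subset M$, with orthonormal bases $(e_{k,i})_{i\le n_k}$, such that
\begin{equation}\label{eq-block}
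\|h\|_1\le\alpha_k|h|\quad\mbox{for $h\in G_k$},\qquad\|e_{k,i}\|_1>\alpha_k/2\ .
\end{equation}
Denoting by $s_{k,i}(t)=\pm1$ the sign of $\langle t,e_{k,i}\rangle$, we also require $G_k$ to be orthogonal to all the vectors $e_{j,i}$ and $\widehat s_{j,i}$ with $j<k$.

Let $b=\#\{n:\ a_n>\alpha_k\}$. Since $a_b\le\alpha_k$, the first inequality of \eqref{eq-block} holds on a closed subspace of codimension at most $b$. Since $a_n>\alpha_k/2$ for $n<b+m_{r_k}$, every closed subspace of codimension less than $b+m_{r_k}$ contains a unit vector $e$ with $\|e\|_1>\alpha_k/2$. By \eqref{eq-room}, the other requirements amount to at most $\lfloor m_{r_k}/2\rfloor$ linear conditions. So the $n_k$ vectors $e_{k,i}$ can be chosen one after the other.

Let $\gamma_k$ be a standard Gaussian vector of $G_k$, and let $\Gamma_k:\R^{\ell_k}\to G_k$ be a matrix with independent $N(0,1/n_k)$ entries. All these are taken independent. Recall that $\E\|\Gamma_k\|\le1+\sqrt{\ell_k/n_k}$. For suitable injective realizations of the $\Gamma_k$ we shall take
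$$
\cK'=\bigoplus_k\Gamma_k\R^{\ell_k},\qquad A\Bigl(\sum_kx_k\Bigr)=\frac1{384}\sum_k\alpha_kx_k\quad(x_k\in\Gamma_k\R^{\ell_k})\ .
$$
The bound on $\tr A$ follows from \eqref{eq-mass}, and the last assertion of the lemma is clear.

\step{c) Proof of \eqref{eq-one}.} Fix $k$ and a unit vector $u\in\R^{\ell_k}$. The vector $\Gamma_ku$ is distributed as $\gamma_k/\sqrt{n_k}$. By symmetry and the Cauchy--Schwarz inequality, for every $y\in\cH$,
$$
\E\|\Gamma_ku+y\|_1\ge\E\|\Gamma_ku\|_1=\sqrt{\frac2{\pi n_k}}\int\Bigl(\sum_i\langle t,e_{k,i}\rangle^2\Bigr)^{1/2}d\nu\ge\sqrt{\frac2\pi}\,\frac1{n_k}\sum_i\|e_{k,i}\|_1\ge\frac{\alpha_k}3\ .
$$
By \eqref{eq-block} and Gaussian concentration, $\P(\|\Gamma_ku+y\|_1<\alpha_k/6)\le e^{-n_k/72}$.

Let $N_k=N+G_1+\dots+G_{k-1}$. Take a $\frac1{100}$-net of the unit sphere of $\R^{\ell_k}$, and an $\frac{\alpha_k}{100}$-net, for the seminorm $\|\cdot\|_1$, of $\{y\in N_k:\ \|y\|_1\le4\alpha_k\}$. They can be chosen with at most $201^{\ell_k}$ and $801^{\dim N_k}$ points. By \eqref{eq-room}, the product of these two numbers is at most $e^{n_k/144}$ for $\delta$ small and $D$ large.

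Since $\P(\|\Gamma_k\|\le3)\ge\frac13$, some realization satisfies $\|\Gamma_k\|\le3$ and $\|\Gamma_ku+y\|_1\ge\alpha_k/6$ on the nets. Then $\|\Gamma_ku+y\|_1\ge\alpha_k/8$ for all unit $u$ and all $y\in N_k$, the case $\|y\|_1>4\alpha_k$ being trivial. Therefore
\begin{equation}\label{eq-flag}
\|x_k+y\|_1\ge\frac{\alpha_k}{24}\,|x_k|\qquad\mbox{for $x_k\in\Gamma_k\R^{\ell_k}$, $y\in N_k$.}
\end{equation}

Fix such a realization for every $k$. Let $x=\sum_lx_l\in\cK'$ with $|x|=1$, and let $y\in N$. Let $\tau=\max_l\alpha_l^{3/4}|x_l|$ be attained at $l=k$, so that $\alpha_k^{1/4}\ge\tau^{1/3}$. By \eqref{eq-flag} and \eqref{eq-block}, for $D$ large,
$$
\|x+y\|_1\ge\frac{\alpha_k|x_k|}{24}-\sum_{l>k}\alpha_l|x_l|\ge\tau\Bigl(\frac{\alpha_k^{1/4}}{24}-\sum_{l>k}\alpha_l^{1/4}\Bigr)\ge\frac{\tau^{4/3}}{48}\ .
$$
On the other hand, separating the indices with $\alpha_l\le\tau^{4/3}$ from the others and summing two geometric series,
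$$
384\,\langle Ax,x\rangle=\sum_l\alpha_l|x_l|^2\le\sum_l\min\bigl(\alpha_l,\tau^2\alpha_l^{-1/2}\bigr)\le4\tau^{4/3}\ .
$$
This gives \eqref{eq-one} for $|x|=1$, and then in general by homogeneity.

\step{d) Random test functions.} To prove \eqref{eq-two} we need, for each $k$, a function that detects $G_k$ and ignores $N$ and the other blocks. Define $S_k:G_k\to L^2(\nu)$ and $B_k:G_k\to G_k$ by
$$
S_ke_{k,i}=s_{k,i},\qquad B_kh=\alpha_k^{-1}P_{G_k}\widehat{S_kh}\ .
$$
By \eqref{eq-block}, $|B_ke_{k,i}|\le1$ and $\langle B_ke_{k,i},e_{k,i}\rangle\ge\frac12$. So both operators have Hilbert--Schmidt norm at most $\sqrt{n_k}$, and each has at most $n_k/64$ singular values larger than $8$.

By \eqref{eq-room} there is thus an orthogonal projector $Q_k$ of $G_k$, with kernel of dimension at most $n_k/16$, such that
$$
\|S_kQ_k\|\le8,\qquad\|B_kQ_k\|\le8,\qquad\widehat{S_kQ_kh}\perp N_k\quad\mbox{for all $h\in G_k$.}
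$$
Moreover $\tr(B_kQ_k)\ge n_k/2-\sqrt{n_k}\sqrt{n_k/16}=n_k/4$. Let
$$
f_k=n_k^{-1/2}S_kQ_k\gamma_k\ .
$$
The vector $\widehat f_k$ is orthogonal to $N$ and to $G_l$ for $l<k$ by the choice of $Q_k$. It is orthogonal to $G_l$ for $l>k$ by the choice of $G_l$.

We claim that, with probability at least $\frac12$,
\begin{gather}
|\gamma_k|^2\le4n_k\quad\mbox{and}\quad\langle B_kQ_k\gamma_k,\gamma_k\rangle\ge n_k/8\qquad\mbox{for all $k$},\label{eq-ev1}\\
\int\exp\Bigl|\sum_k\lambda_kf_k\Bigr|\,d\nu\le28\qquad\mbox{whenever $\sum_k\lambda_k^2\le1$.}\label{eq-ev2}
\end{gather}
The two quadratic forms in \eqref{eq-ev1} have variance at most $2n_k$. So \eqref{eq-ev1} fails with probability at most $\sum_k129/n_k\le\frac14$.

The $f_k$ are independent Gaussian processes indexed by the support of $\nu$. Their covariances $\rho_k(t,t')$ satisfy $|\rho_k|\le1$ and
$$
\|\rho_k\|_{L^2(\nu\otimes\nu)}=n_k^{-1}\|S_kQ_kS_k^*\|_{HS}\le8n_k^{-1/2}\ .
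$$
Expanding in Wick powers, with $\beta=(\beta_k)_k$ ranging over the multi-indices,
$$
\int\prod_ke^{\lambda_kf_k(t)-\lambda_k^2\rho_k(t,t)/2}\,d\nu(t)=\sum_\beta\lambda^\beta I_\beta,\qquad I_\beta=\frac1{\beta!}\int\prod_k{:}f_k(t)^{\beta_k}{:}\,d\nu(t)\ .
$$
We have $I_0=1$. If $k$ is the last index with $\beta_k\ne0$, then
$$
\E I_\beta^2=\frac1{\beta!}\iint\prod_l\rho_l^{\beta_l}\,d\nu\,d\nu\le\frac{8n_k^{-1/2}}{\beta!}\ .
$$
Since $\sum_{j\ge0}(j!)^{-1/2}<4$, for $D$ large
$$
\E\sum_\beta|I_\beta|\le1+3\sum_k4^kn_k^{-1/4}\le2\ .
$$
Thus $\sum_\beta|I_\beta|\le8$ with probability at least $\frac34$. In that case $\int\exp(\pm\sum_k\lambda_kf_k)\,d\nu\le8\sqrt e<14$ whenever $\sum_k\lambda_k^2\le1$. This gives \eqref{eq-ev2} and proves the claim.

\step{e) Proof of \eqref{eq-two}.} Let $Z$ be the set of the vectors $z=(z_k)_k\in\bigoplus_kG_k$ such that $|z|\le16$ and
$$
z_k=\alpha_k^{-1}P_{G_k}\widehat f\quad\mbox{for all $k$, for some $f$ with}\quad\int e^{|f|}\,d\nu\le28,\quad\widehat f\perp N\ .
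$$
This set is compact, is not random, and contains $0$. Any such $f$ satisfies $\|f\|_{L^q}\le(28\,q!)^{1/q}\le6q$ for $q=2,3,\dots$

Let $u=(u_k)_k$ range over the unit sphere of $\bigoplus_k\R^{\ell_k}$. When \eqref{eq-ev1} and \eqref{eq-ev2} hold, the function $f=\sum_k|u_k|f_k$ gives the point $z_k=|u_k|\,n_k^{-1/2}B_kQ_k\gamma_k$ of $Z$. Therefore
\begin{equation}\label{eq-aux}
\E\min_u\max_{z\in Z}\sum_kn_k^{-1/2}|u_k|\langle\gamma_k,z_k\rangle\ge\frac12\cdot\frac18=\frac1{16}\ .
\end{equation}

We use Gordon's inequality \cite{Gor} in the following form. Let $X_{u,z}$ and $Y_{u,z}$ be continuous centered Gaussian processes on a product of two compact metric spaces. If $\E X_{u,z}X_{u',z'}\ge\E Y_{u,z}Y_{u',z'}$ for all indices, with equality when $u=u'$, then $\E\min_u\max_zX_{u,z}\ge\E\min_u\max_zY_{u,z}$.

Take further independent standard Gaussian variables $\eta_k\in\R$ and $\theta_k\in\R^{\ell_k}$, and put
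\begin{align*}
X_{u,z}&=\sum_k\bigl(\langle\Gamma_ku_k,z_k\rangle+n_k^{-1/2}\eta_k|u_k|\,|z_k|\bigr)\ ,\\
Y_{u,z}&=\sum_kn_k^{-1/2}\bigl(|u_k|\langle\gamma_k,z_k\rangle+|z_k|\langle\theta_k,u_k\rangle\bigr)\ .
\end{align*}
The difference of the covariances is
$$
\sum_kn_k^{-1}\bigl(|u_k||u'_k|-\langle u_k,u'_k\rangle\bigr)\bigl(|z_k||z'_k|-\langle z_k,z'_k\rangle\bigr)\ ,
$$
so the inequality applies.

Let $\zeta=\sum_kn_k^{-1/2}$, which is small for $D$ large. A $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$. Hence
\begin{gather*}
\E\max_kn_k^{-1/2}|\eta_k|\le\zeta,\qquad\E\max_kn_k^{-1/2}|\theta_k|\le\sqrt{2\delta}+\zeta,\\
\E\max_k\|\Gamma_k\|\le1+\sqrt{2\delta}+\zeta\le2\ .
\end{gather*}
Let $\Phi=\min_u\max_{z\in Z}\sum_k\langle\Gamma_ku_k,z_k\rangle$. Since $\sum_k|u_k|\,|z_k|\le16$, Gordon's inequality and \eqref{eq-aux} give
$$
\E\Phi\ge\frac1{16}-16\bigl(\sqrt{2\delta}+2\zeta\bigr)\ge\frac1{32}\ .
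$$
We can therefore fix a realization with $\max_k\|\Gamma_k\|\le64\,\Phi$.

Let $x=\sum_k\alpha_k^{-1}\Gamma_ku_k$ with $|u|=1$, and let $y\in N$. Choose $z\in Z$ attaining the maximum for this $u$, and a function $f$ corresponding to $z$. Then
$$
384\,|Ax|\le64\,\Phi\le64\sum_k\langle\Gamma_ku_k,z_k\rangle=64\,\langle x+y,\widehat f\rangle\le384\,q\,\|x+y\|_{q'}\ .
$$
By homogeneity this is \eqref{eq-two}.
\finis

\section{Remarks and complements}\label{sec-comm}
\begin{rem}\label{rem-lp}\rm
Let $\mu$ be the law of $(\sigma_ng_n)_n$ in $\ell_p$, where $2<p<\infty$ and $(\sigma_n)_n\in\ell_p$ is positive and nonincreasing. {\it Conditions a)--d) hold if and only if $\sum_nn^{p/2-1}\sigma_n^p<\infty$}, that is, if and only if $(2^{k/2}\sigma_{2^k})_k\in\ell_p$.

Identify $\cH$ with $\ell_2$, with canonical basis $(e_n)_n$, so that $T=\{(\sigma_ny_n)_n:\ \|y\|_{p'}\le1\}$. Let $I_l=[2^l,2^{l+1})$. If $V_k$ is spanned by the $e_n$ with $n<2^k$, then
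$$
\sum_{k\ge K}2^{k/2}d(t,V_k)\le4\sum_{l\ge K}2^{l/2}\sigma_{2^l}\|y1_{I_l}\|_{p'}\ ,
$$
and H\"older's inequality gives sufficiency.

Conversely, let $(V_k)_k$ be as in c), and let $\lambda\ge0$ be a finitely supported sequence with $\|\lambda\|_{p'}\le1$. Consider the random point $t=\sum_k\pm\lambda_k\sigma_{i_k}e_{i_k}$ of $T$, where $i_k$ is uniform in $I_{k+1}$, the signs are uniform, and all are independent. By convexity,
$$
\E\,d(t,V_k)\ge\lambda_k\sigma_{2^{k+2}}\,\E\,d(e_{i_k},V_k)\ge\lambda_k\sigma_{2^{k+2}}\,\E\,d(e_{i_k},V_k)^2\ge\tfrac12\lambda_k\sigma_{2^{k+2}}\ .
$$
So $\sum_k\lambda_k2^{k/2}\sigma_{2^{k+2}}$ is bounded independently of $\lambda$, which gives necessity.

An embedded Hilbert space of full measure would force $\sum_n\sigma_n^2<\infty$. Hence a) is strictly weaker than the existence of such a space.
\end{rem}

\begin{rem}\rm
Let $(\psi_n)_n$ be continuous functions on $[0,1]$, orthonormal in $L^2$ and bounded by a constant $C$. Let $(\sigma_n)_n$ be positive and nonincreasing, and assume that $\sum_n\sigma_ng_n\psi_n$ a.s. converges uniformly. {\it Its law satisfies a)--c) if and only if $\sum_n\sigma_n<\infty$.} This applies in particular to Gaussian Fourier series.

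Sufficiency follows from $w_{2^k}\le C\sum_{l\ge k}2^{l/2}\sigma_{2^l}$. For the converse, note that $T$ contains the points $t_s=(\sigma_i\psi_i(s))_i$. Given $V$ with $\dim V\le n$, choose an $n$-dimensional subspace $G\perp V$ supported by the first $2n$ coordinates. Let $P$ be the projector onto $\{(\sigma_ih_i)_i:\ h\in G\}$, and let $\psi(s)=(\psi_i(s))_{i\le2n}$. Then
$$
d(t_s,V)\ge\sigma_{2n}|P\psi(s)|,\qquad\int_0^1|P\psi(s)|^2\,ds=n,\qquad|P\psi(s)|\le C\sqrt{2n}\ .
$$
Hence $\int_0^1d(t_s,V)\,ds\ge\sigma_{2n}\sqrt n/(2C)$, and c) implies $\sum_k2^k\sigma_{2^{k+1}}<\infty$.
\end{rem}

\begin{rem}\rm
Which spaces $E$ allow an unconditional basis for all their Gaussian probabilities? If $E$ has cotype $2$, every factor is carried by an embedded Hilbert space \cite{CT}. Its Karhunen--Lo\`eve expansion in that space is orthogonal, so b) holds, and therefore a).

In the other direction, {\it if every centered Gaussian probability on $E$ has an intermediate space with the GL property, then $E$ has weak cotype $2$.} This means \cite[Chapter 10]{Pis} that $\sup_n\sqrt n\,w_{n-1}\le C\,\E\|X\|$ for all finite dimensional centered Gaussian vectors $X$ of $E$.

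Indeed, otherwise there are independent $X_j$ with $\E\|X_j\|\le2^{-j}$ whose widths satisfy $\sup_n\sqrt n\,w_{n-1}\ge j$. The RKHS of $X_j$ embeds contractively into that of $\sum_jX_j$, so the widths of the sum dominate those of each $X_j$. By Theorem \ref{main}, d) fails for the sum. This is a Gaussian counterpart of the result of \cite{FJ} on spaces all of whose subspaces have the GL property.
\end{rem}

\begin{rem}\rm
Let $X$ be a nondegenerate centered Gaussian vector of a normed space of dimension $n\ge2$. Let $u(X)$ be the infimum of $\E\|X\|_F/\E\|X\|$ over the norms $\|\cdot\|_F\ge\|\cdot\|$ on that space which have a $1$-unconditional basis. {\it The largest possible value of $u(X)$ is of order $\sqrt{n/\log n}$.}

For the lower bound take a standard Gaussian vector $X$ of an $n$-dimensional Kashin subspace of $\ell_\infty^{2n}$. The identity from the sup norm to the Euclidean norm has $\pi_1\le C\sqrt n$ on this subspace. The GL constant of a space with a $1$-unconditional basis is bounded by an absolute constant, so \eqref{eq-GL} gives $\E\|X\|_F\ge c\sqrt n$. On the other hand $\E\|X\|\le C\sqrt{\log n}$.

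For the upper bound choose $e_1,\dots,e_n$ as in the Dvoretzky--Rogers lemma: $e_i$ maximizes $\|\cdot\|$ among the unit vectors of $\cH$ orthogonal to the previous ones. Then
$$
\E\|X\|\ge\|e_i\|\,\E\max_{j\le i}|g_j|\ge c\,\|e_i\|\sqrt{\log(i+1)}\ .
$$
Let $Q_k$ be the projector onto the span of the $e_i$ with $2^k\le i<2^{k+1}$. The norm $\|h\|_F=\sum_k\|e_{2^k}\|\,|Q_kh|$ is admissible, and it gives
$$
u(X)\le C\sum_{2^k\le n}\frac{2^{k/2}}{\sqrt{k+1}}\le C'\sqrt{\frac n{\log n}}\ .
$$
\end{rem}

\begin{rem}\rm
The blocks in the construction of \cite{Baldi} cannot in general be kept of bounded dimension either. Suppose that $F$ has an unconditional decomposition whose projectors $R_i$ have rank at most $d$. With the notation of Lemma \ref{lem-GL},
$$
|\tr(v_j|_{\cK_j})|\le\sqrt d\sum_i\|v_jR_i|_{\cK_j}\|_{HS}\le\sqrt{\pi d/2}\;\E\sum_i|v_jR_iX_j|\le C\,\pi_1(v_j)\,\E\|X_j\|_F\ ,
$$
with $C$ independent of $j$. So that lemma, and with it Theorem \ref{th-wiener}, also holds for such spaces.
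\end{rem}

\begin{rem}\rm
We have not proved that d) implies c) when $E$ has no finite cotype. This would follow if \eqref{eq-two} held with a constant multiple of $\|x+y\|_{1,\nu}$ on the right-hand side, which our argument gives only for a single scale. We also do not know whether every Gaussian probability on a space of weak cotype $2$ satisfies c).
\end{rem}

\end{document}
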